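\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Convergence Proof for Stackelberg Games\\ With an Unmodeled Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leader of a Stackelberg game may know nothing about the follower beyond his approximate responses to her actions. Li and Han gave an algorithm for this setting and bounded its steady-state error when the leader's objective is strongly convex and smooth. We give a short, self-contained proof of their theorem. The proof writes their gradient estimate in terms of a least-squares Jacobian of the responses, after which two identities and one descent inequality suffice. One constant has to be corrected, by a factor of at most four: the theorem as printed is false, and we exhibit a quadratic game that meets its hypotheses while the iterates diverge. With the corrected constant, we prove the full statement, together with a sharp error bound under a weaker condition. We also recover the printed statement, with its original constants, for all sufficiently accurate responses.
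\end{abstract}

\section{Introduction}

In a Stackelberg game, a leader commits to an action and a follower then minimizes his own cost. The gradient of the leader's objective involves both the best response and its Jacobian. Neither is available when the follower's cost is unknown and his responses are only approximately optimal, as happens with a human follower.

Li and Han~\cite{LH} addressed this problem by probing the follower near the current action and fitting the missing part of the gradient by least squares. Their main result~\cite[Theorem~1]{LH} bounds the steady-state error of gradient descent with this estimate. Most of their proof is a bound on the gradient error, adapted from the regression analysis of Conn et al.~\cite{CSV}. It introduces a scalar function that depends on the inexact response, splits the error into four terms by nested triangle inequalities, and twice converts a derivative at the inexact response into one at the exact response. The convergence argument then treats large and small gradients separately. We know of no other proof of the theorem.

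Once the gradient error is bounded, general results on inexact gradient methods apply. Ajalloeian and Stich~\cite{AS} gave a short analysis of biased gradients under the Polyak--\L{}ojasiewicz inequality~\cite{KNS}, and our descent step is the deterministic case of their argument. More recently, Vasin et al.~\cite{VTG} and Berahas et al.~\cite{BCS} studied gradient errors with an absolute and a relative part. Convergence results of this kind take the error bound as a hypothesis, so they do not replace the longer half of the proof in~\cite{LH}.

We shorten that half by analyzing an estimate of the Jacobian. The tools have precedents. Sow et al.~\cite{SJL} and Fischer and Paccagnan~\cite{FP} insert randomized finite-difference Jacobians into the chain rule, and least-squares Jacobians occur in the calculus of simplex gradients~\cite{HJ}. Splitting the error of a product one factor at a time is routine in bilevel optimization; see, e.g.,~\cite{GW} and~\cite[Proposition~3.3]{Bohne}.

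\paragraph*{Contribution}
This paper analyzes the algorithm of~\cite{LH} without changing it.
\begin{enumerate}
\item We observe that its gradient estimate factors through a matrix $J$ that does not involve the leader's cost. One identity bounds the error of $J$, and a second bounds the error of the gradient. The auxiliary function, the nested splitting, the conversions, and the case distinction all disappear. No result of~\cite{LH} is used.
\item We show that the constant $b$ printed in~\cite[Theorem~1]{LH} is too small, so the theorem cannot be proved verbatim. We prove it with a corrected $b$ and no other change (Theorem~\ref{thm:main}), and with the printed constants when the responses are accurate enough (Corollary~\ref{cor:printed}).
\item The same proof gives a smaller error bound under a weaker condition. An example shows that both are sharp.
\end{enumerate}

\section{Background: Stackelberg Games}

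Let $f_1,f_2\colon\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}$ be the costs of the leader and the follower, with $f_1$ differentiable. Suppose that $f_2(x,\cdot)$ has a unique minimizer $r(x)$, the \emph{best response} to $x$. The leader seeks the minimum value $f^\star$ of
\[
f(x)\triangleq f_1(x,r(x)).
\]
We write the partial derivatives $D_1f_1$ and $D_2f_1$ as row vectors and identify row and column vectors in gradient steps. The chain rule reads
\begin{equation}\label{eq:chain}
\nabla f(x)=D_1f_1(x,r(x))+D_2f_1(x,r(x))Dr(x).
\end{equation}
Vectors carry the Euclidean norm and matrices the operator norm. The following assumptions are those of~\cite{LH}.

\begin{assumption}\label{ass:lip}
For every $x$, the maps $D_1f_1(x,\cdot)$ and $D_2f_1(x,\cdot)$ have Lipschitz constants $L_{f_1}^x$ and $L_{f_1}^y$.
\end{assumption}
\begin{assumption}\label{ass:R1}
The Jacobian $Dr$ exists everywhere and has norm at most $R_1$.
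\end{assumption}
\begin{assumption}\label{ass:R2}
The Jacobian $Dr$ has Lipschitz constant $R_2$.
\end{assumption}

We need two textbook facts. If $DF$ is $L$-Lipschitz, then integration along a segment gives
\begin{equation}\label{eq:taylor}
\|F(x+h)-F(x)-DF(x)h\|\le L\|h\|^2/2.
\end{equation}
If $f$ is $\mu_f$-strongly convex, then minimizing both sides of $f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\mu_f\|h\|^2/2$ over $h$ gives
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^2\ge2\mu_f(f(x)-f^\star).
\end{equation}

\section{Framework}

This section recalls the algorithm of~\cite{LH} and puts its gradient estimate in the form used by our proof.

\subsection{Inexact Best Response}

\begin{definition}
An \emph{$\varepsilon$-inexact best response ($\varepsilon$-IBR)} to $x$ is any point within distance $\varepsilon$ of $r(x)$.
\end{definition}

Fix a radius $\delta>0$ and a positive basis $v_1,\dots,v_p$ of $\mathbb{R}^n$ consisting of unit vectors. The normalization is implicit in~\cite{LH}, whose proof takes every probe to be at distance $\delta$. We use only that the $v_i$ span $\mathbb{R}^n$ and have norm at most one.

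At a point $x$, the leader receives an $\varepsilon$-IBR $y_0$ to $x$ and an $\varepsilon$-IBR $y_i$ to each probe $x+\delta v_i$. These responses are otherwise arbitrary. She forms an estimate $g_x$ of $\nabla f(x)$ from them and iterates
\begin{equation}\label{eq:update}
x^{k+1}=x^k-\alpha g_{x^k},\qquad k=0,1,\dots
\end{equation}

\subsection{Factoring the Inexact Gradient}

Let $M\in\mathbb{R}^{p\times n}$ have rows $\delta v_i^\top$, and let $Y\in\mathbb{R}^{p\times m}$ have rows $(y_i-y_0)^\top$. The pseudoinverse $M^\dagger=(M^\top M)^{-1}M^\top$ satisfies $M^\dagger M=I$. (The matrix $M$ in~\cite{LH} has an additional zero row, which does not affect $\|M^\dagger\|$.)

Put $w=D_2f_1(x,y_0)$. The estimate $g_x$ of~\cite[Section~III-B]{LH} is the sum of $D_1f_1(x,y_0)$ and the slope $d$ that minimizes
\[
\sum_{i=1}^p\bigl(wy_i-wy_0-\delta v_i^\top d\bigr)^2=\|Yw^\top-Md\|^2.
\]
The minimizer $d=M^\dagger Yw^\top$ is linear in $w$. Hence
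\begin{equation}\label{eq:g}
g_x=D_1f_1(x,y_0)+D_2f_1(x,y_0)J,\quad J\triangleq(M^\dagger Y)^\top.
\end{equation}
This is~\eqref{eq:chain} with $(y_0,J)$ in place of $(r(x),Dr(x))$.

\section{Main Results}

Section~\ref{sec:error} bounds the errors of $J$ and $g_x$. Section~\ref{sec:conv} deduces convergence and completes the proof. Section~\ref{sec:printed} compares our constants with those printed in~\cite{LH}.

\subsection{Bounding the Error of the Inexact Gradient}\label{sec:error}

With $\mathbf{1}$ denoting the all-ones vector, define
\begin{equation}\label{eq:ab}
\begin{aligned}
b&\triangleq\sqrt{p}\,(\delta^2R_2/2+\varepsilon)\|M^\dagger\|+\varepsilon\|M^\dagger\mathbf{1}\|,\\
a&\triangleq L_{f_1}^x+L_{f_1}^y(R_1+b).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:error}
Under Assumptions~\ref{ass:lip}--\ref{ass:R2}, for every $x$ we have $\|J-Dr(x)\|\le b$ and
\begin{equation}\label{eq:error}
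\|g_x-\nabla f(x)\|\le a\varepsilon+b\|D_2f_1(x,r(x))\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ have rows $(y_i-r(x)-\delta Dr(x)v_i)^\top$ for $i=1,\dots,p$. By~\eqref{eq:taylor}, each row has norm at most $\delta^2R_2/2+\varepsilon$, so $\|E\|\le\sqrt p\,(\delta^2R_2/2+\varepsilon)$. Multiplying $Y=MDr(x)^\top+E-\mathbf{1}(y_0-r(x))^\top$ by $M^\dagger$ gives
\[
(J-Dr(x))^\top=M^\dagger E-M^\dagger\mathbf{1}\,(y_0-r(x))^\top.
\]
Thus $\|J-Dr(x)\|\le b$, and so $\|J\|\le R_1+b$. Subtracting~\eqref{eq:chain} from~\eqref{eq:g} gives
\begin{align*}
g_x-\nabla f(x)={}&\bigl[D_1f_1(x,y_0)-D_1f_1(x,r(x))\bigr]\\
&+\bigl[D_2f_1(x,y_0)-D_2f_1(x,r(x))\bigr]J\\
&+D_2f_1(x,r(x))\bigl[J-Dr(x)\bigr].
\end{align*}
The three brackets have norms at most $L_{f_1}^x\varepsilon$, $L_{f_1}^y\varepsilon$, and $b$, which proves~\eqref{eq:error}.
\end{proof}

For the standard positive basis, which consists of the $2n$ signed coordinate vectors, $M^\top M=2\delta^2I$ and $M^\top\mathbf{1}=0$. In this case $J$ is the matrix of central differences and
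\begin{equation}\label{eq:standard}
b=\sqrt n\,(\delta R_2/2+\varepsilon/\delta).
\end{equation}

\subsection{Convergence Analysis Under Bounded Sensitivity}\label{sec:conv}

The remaining assumption of~\cite{LH} makes the last term of~\eqref{eq:error} a relative error.

\begin{assumption}[Bounded sensitivity]\label{ass:kappa}
For some $\kappa>0$ and all $x$, $\|D_2f_1(x,r(x))\|\le\kappa\|\nabla f(x)\|$.
\end{assumption}

Part~(i) below is~\cite[Theorem~1]{LH} with $b$ corrected, and part~(ii) is its sharp form.

\begin{theorem}\label{thm:main}
Let $f$ be $\mu_f$-strongly convex and $L_f$-smooth, and let Assumptions~\ref{ass:lip}--\ref{ass:kappa} hold. Run~\eqref{eq:update} with $0<\alpha\le1/L_f$ and arbitrary $\varepsilon$-IBRs, and let $a,b$ be given by~\eqref{eq:ab}.

\textup{(i)} If $b^2\kappa^2+2ab\kappa\varepsilon<1$, then
\[
\limsup_{k\to\infty}\,(f(x^k)-f^\star)\le\frac{2ab\kappa\varepsilon+a^2\varepsilon^2}{2\mu_f(1-b^2\kappa^2-2ab\kappa\varepsilon)}.
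\]

\textup{(ii)} If $b\kappa<1$, then
\[
\limsup_{k\to\infty}\,(f(x^k)-f^\star)\le\frac{a^2\varepsilon^2}{2\mu_f(1-b\kappa)^2}.
\]
In both parts, any excess of $f(x^k)-f^\star$ over the right-hand side decays at a linear rate.
\end{theorem}

\begin{proof}
Write $c=a\varepsilon$, $\theta=b\kappa$, $g=g_{x^k}$, and $G=\|\nabla f(x^k)\|$. By~\eqref{eq:error} and Assumption~\ref{ass:kappa},
\[
\|g-\nabla f(x^k)\|^2\le(c+\theta G)^2\le qG^2+s.
\]
For~(i), take $(q,s)=(\theta^2+2\theta c,\,c^2+2\theta c)$, which is valid since $G\le G^2+1$. For~(ii), take $(q,s)=(\theta,\,c^2/(1-\theta))$, which is valid by convexity of the square. In each part $0\le q<1$, and the claimed bound is $\eta\triangleq s/(2\mu_f(1-q))$. Using~\eqref{eq:taylor} with $\alpha L_f\le1$, and then~\eqref{eq:PL}, we obtain
\begin{align*}
f(x^{k+1})-f(x^k)
&\le-\alpha\langle\nabla f(x^k),g\rangle+\tfrac{\alpha}{2}\|g\|^2\\
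&=\tfrac{\alpha}{2}\bigl(\|g-\nabla f(x^k)\|^2-G^2\bigr)\\
&\le\tfrac{\alpha}{2}\bigl(s-(1-q)G^2\bigr)\\
&\le-\alpha\mu_f(1-q)\bigl(f(x^k)-f^\star-\eta\bigr).
\end{align*}
Since $\mu_f\le L_f$, the number $\rho=1-\alpha\mu_f(1-q)$ lies in $[0,1)$. By induction, $f(x^k)-f^\star-\eta\le\rho^k(f(x^0)-f^\star-\eta)$.
\end{proof}

\subsection{Recovering the Printed Constants}\label{sec:printed}

The statement printed in~\cite{LH} is Theorem~\ref{thm:main}(i), for $\alpha<1/L_f$, with $a$ and $b$ replaced by
\begin{align*}
b_0&\triangleq\sqrt{p+1}\,(\delta^2R_2+\varepsilon)\|M^\dagger\|/2,\\
a_0&\triangleq L_{f_1}^x+L_{f_1}^y(R_1+b_0).
\end{align*}
Since $\|M^\dagger\mathbf{1}\|\le\sqrt p\,\|M^\dagger\|$, we have $b\le4b_0$ and $a\le4a_0$. If the $v_i$ sum to zero, then $M^\dagger\mathbf{1}=0$ and the factor four becomes two.

The constant $b_0$ understates the effect of $\varepsilon$. Inequality~(13) in the arXiv version of~\cite{LH} bounds the norm of a vector by $\sqrt{p+1}\,\|w\|\varepsilon/2$, although each of its $p$ entries can have magnitude $\|w\|\varepsilon$. Section~\ref{sec:diverge} shows that this invalidates the statement as well as its proof. However, the slack between the two parts of Theorem~\ref{thm:main} absorbs the discrepancy when $\varepsilon$ is small.

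\begin{corollary}\label{cor:printed}
Fix the game, $\delta$, and the $v_i$. For all sufficiently small $\varepsilon$, Theorem~\ref{thm:main}\textup{(i)} holds with $a_0,b_0$ in place of $a,b$. Explicitly, it suffices that $b\kappa<1$ and that $t\triangleq a\varepsilon/(1-b\kappa)$ satisfy
\begin{equation}\label{eq:small}
16(L_{f_1}^y\varepsilon+\kappa t)\le\kappa(1-b\kappa).
\end{equation}
\end{corollary}

\begin{proof}
From $t=a\varepsilon+b\kappa t$, $a-a_0\le L_{f_1}^yb$, and~\eqref{eq:small},
\[
t-a_0\varepsilon\le b(L_{f_1}^y\varepsilon+\kappa t)\le b_0\kappa(1-b\kappa)/4.
\]
Also $0\le t\le4a_0\varepsilon/(1-b\kappa)$. Therefore
\[
t^2\le a_0^2\varepsilon^2+2t(t-a_0\varepsilon)\le a_0^2\varepsilon^2+2a_0b_0\kappa\varepsilon.
\]
Under the printed condition, the denominator of the printed bound lies in $(0,2\mu_f]$. That bound is thus at least $t^2/(2\mu_f)$, and Theorem~\ref{thm:main}(ii) applies.

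Finally, if the printed condition holds for some $\varepsilon$, then $b\kappa\le b_0\kappa<1$ at $\varepsilon=0$. By continuity, $b\kappa<1$ and~\eqref{eq:small} hold for all small $\varepsilon$.
\end{proof}

\section{An Exactly Solvable Example}

A single quadratic game shows that the correction is necessary and that Theorem~\ref{thm:main}(ii) is sharp. Let $n\ge1$, $m=1$, $u=\mathbf{1}/\sqrt n\in\mathbb{R}^n$, and
\begin{align*}
f_1(x,y)&=\|x\|^2+(u^\top x)(y-u^\top x),\\
f_2(x,y)&=(y-u^\top x)^2.
\end{align*}
Then $r(x)=u^\top x$, $f(x)=\|x\|^2$, and
\[
D_1f_1=\bigl(2x+(y-2u^\top x)u\bigr)^\top,\qquad D_2f_1=u^\top x.
\]
The assumptions hold with $\mu_f=L_f=2$, $L_{f_1}^x=R_1=1$, $L_{f_1}^y=R_2=0$, and $\kappa=1/2$. For the standard positive basis, $a=a_0=1$ and, by~\eqref{eq:standard},
\[
b=\frac{\sqrt n\,\varepsilon}{\delta},\qquad
b_0=\frac{\sqrt{4n+2}\,\varepsilon}{4\delta}\le\frac{\sqrt6}{4}\,b.
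\]

Let the follower respond with
\[
y_0=r(x)-\varepsilon,\qquad y_i=r(x+\delta v_i)-\varepsilon\mathbf{1}^\top v_i.
\]
These are $\varepsilon$-IBRs because $\mathbf{1}^\top v_i=\pm1$. Their central differences give $J=(1-b)u^\top$, so~\eqref{eq:g} becomes $g_x=2x-(\varepsilon+b\,u^\top x)u$. Starting from $x^0=0$ with any $\alpha\in(0,1/2)$, we get $x^k=z_ku$, where
\begin{equation}\label{eq:z}
z_{k+1}=\bigl(1-\alpha(2-b)\bigr)z_k+\alpha\varepsilon,\qquad z_0=0.
\end{equation}

\subsection{Divergence Under the Printed Condition}\label{sec:diverge}

Take $0<\varepsilon\le1/2$ and $\delta=\sqrt n\,\varepsilon/2$, so that $b=2$. The condition of~\cite[Theorem~1]{LH} is met, since
\[
b_0^2\kappa^2+2a_0b_0\kappa\varepsilon\le\frac38+\frac{\sqrt6}{4}<1.
\]
Yet~\eqref{eq:z} gives $z_k=k\alpha\varepsilon$, and $f(x^k)\to\infty$. For instance, with $n=1$, $\varepsilon=0.2$, and $\delta=0.1$, the iterates diverge while the printed bound is below $0.19$.

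The same example shows that $b$ in Theorem~\ref{thm:main}(i) cannot be replaced by $\lambda b$ for any fixed $\lambda\in(0,1)$. The condition would read $\lambda^2+2\lambda\varepsilon<1$, which holds for small $\varepsilon$. Since $b\kappa=1$ here, the condition in part~(ii) cannot be relaxed to $b\kappa\le1$ either.

\subsection{Tightness of the Error Bound}

Now take any $\varepsilon$ and $\delta$ with $b\kappa<1$, that is, $b<2$. By~\eqref{eq:z}, $z_k\to\varepsilon/(2-b)$, and
\[
\lim_{k\to\infty}(f(x^k)-f^\star)=\frac{\varepsilon^2}{(2-b)^2}=\frac{a^2\varepsilon^2}{2\mu_f(1-b\kappa)^2}.
\]
The bound of Theorem~\ref{thm:main}(ii) is therefore attained in every dimension $n$.

\section{Conclusions}

The gradient estimate of Li and Han is the chain rule evaluated at an inexact response and a least-squares Jacobian. In this form, $b$ is a bound on the error of the Jacobian, the formula for $a$ can be read off from one identity, and convergence follows from one descent inequality. The printed theorem holds for sufficiently small $\varepsilon$ but fails in general. With $b$ corrected, it holds in full, and the same proof gives a sharp steady-state error bound whenever $b\kappa<1$.

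\end{document}
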